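# Similarity estimation from one approximately min-wise independent permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $s$ smallest elements of two sets under a truly random permutation determine their Jaccard similarity up to an additive error of $O(1/\sqrt s)$, with constant probability. Kutzkov's algorithm for skewed data streams retains this rate by requiring min-wise independence of order $s$ with multiplicative error $1/9$. We determine how far this requirement can be weakened.

We consider the worst case over all finite sets and all families that are min-wise independent of every order up to $d\le s$, with multiplicative error $\alpha$. For $\alpha=1/9$ the estimation error is $\Theta\big(\log(2d)/d+\sqrt{\log(2s/d)/s}\big)$. In general, the rate $1/\sqrt s$ is guaranteed if and only if $L(d+L)=\Omega(s)$, where $L=\ln(e/\alpha)$. Ordinary min-wise independence therefore needs $\alpha=e^{-\Omega(\sqrt s)}$, and for $\alpha\ge 1/s$ it gives error $\Theta(\alpha^{1/3})$. When $d$ and $1/\alpha$ are fixed powers of $s$, we find the exact exponent of the error. Choosing the sample size at random improves the error to $O(1/\sqrt s+\sqrt\alpha/d)$, which is optimal among estimators that see only which sampled elements are common to both sets. The lower bounds describe what min-wise independence alone guarantees; particular families can do better.

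## 1 Introduction

Broder [1] proposed to compare two sets by ordering the universe at random and keeping the first $s$ elements of each set. Broder et al. [2] introduced min-wise independence as a substitute for a truly random order, and Indyk [9] constructed small families that have this property up to a multiplicative error $\alpha$. Feigenblat et al. [5] extended the notion from the minimum to the $d$ smallest elements. Chen et al. [4] recently showed that the degree of bounded independence needed to guarantee this extension is $\Theta(d+\log(1/\alpha))$.

If the $s$ samples are the minima under $s$ independent permutations, then order $d=1$ immediately gives error $O(\alpha+1/\sqrt s)$. A single permutation is faster to apply, but harder to analyze. Kutzkov [10] uses a single permutation per estimate to compare the frequent elements of a skewed stream, and remarks that it must be more random. His Lemma 1 assumes $\alpha=1/9$ and $d=s$, so that every possible sample has nearly its ideal probability.

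That argument says nothing when $d<s$. For $\alpha=0$, Broder and Mitzenmacher [3] proved that order 1 already gives each element of a set the same chance of having any given rank, so the estimate is unbiased. We know of no earlier analysis based only on approximate min-wise independence of order $d<s$. Thorup [11] obtained the rate $1/\sqrt s$ from a different hypothesis, the pairwise independence of hash values.

**Problem statement and results.** We ask what additive error is guaranteed, with probability $2/3$, by every family with parameters $\alpha$ and $d\le s$ on every finite universe.

- For $\alpha=1/9$ we determine the error up to a constant factor (Theorem 1). For the estimator in [10], order $d=\Omega(s)$ is necessary for the rate $1/\sqrt s$. Order $\sqrt{s\log s}$ loses only a factor $\sqrt{\log s}$.
- For all $\alpha$ and $d$ we determine when the rate $1/\sqrt s$ holds (Theorem 2). For $d=1$, no polynomially small $\alpha$ suffices.
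- When $d$ and $1/\alpha$ are fixed powers of $s$, we determine the error up to a factor $s^{o(1)}$ (Theorem 3). For $d=1$ its exponent is a staircase with infinitely many steps.
- A random sample size removes these effects and is optimal among estimators that see only which sampled elements are common to both sets (Theorem 4).

The examples behind Theorems 1–3 sort a short window of ranks around $s$. They then hide the change by a small correction spread over many other ranks. The upper bounds show that a larger disturbance cannot be hidden. They adapt the polynomial method used for Tauberian remainder estimates by Freud [6].

## 2 Notation

An injective hash function defines an order on a finite universe $U$. We write $Y\prec Z$ if all of $Y$ precedes all of $Z$. A random order is *$(\alpha,d)$-min-wise independent* if

$$\Pr[Y\prec Z]=(1\pm\alpha)\binom{|Y|+|Z|}{|Y|}^{-1}$$

for all disjoint $Y,Z\subseteq U$ with $1\le |Y|\le d$. We call $(Y,Z)$ a *test*. This is the definition in [4]. In [10] only $|Y|=d$ is required. Our examples satisfy both definitions, while our upper bounds use all sizes up to $d$.

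For sets $A_1,A_2$, let $X=A_1\cup A_2$, $I=A_1\cap A_2$ and $J=|I|/|X|$. The estimate $\hat J_s$ is the fraction of the first $s$ elements of $X$ that lie in $I$. If $|X|\le s$, we put $\hat J_s=J$. Let $\operatorname{err}(\alpha,d,s)$ be the infimum of all $\varepsilon$ such that

$$\Pr[|\hat J_s-J|>\varepsilon]\le 1/3$$

for every finite $U$, every $(\alpha,d)$-min-wise independent order on $U$, and all $A_1,A_2$. A truly random order shows that $\operatorname{err}(\alpha,d,s)=\Omega(1/\sqrt s)$. We call this the *sampling bound*.

Throughout, $0<\alpha<1$, $s\ge2$, $1\le d\le s$, and

$$L=\ln(e/\alpha),\qquad D=L(d+L).$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $(a)_y=a(a-1)\cdots(a-y+1)$, and $E_0$ for expectation under a truly random order.

## 3 The construction

Let $U=I\cup I'$ with $|I|=|I'|=N$, and take $A_1=I$, $A_2=U$. Thus $J=1/2$. The number $N$ is chosen last and is as large as needed.

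An order defines a lattice path from $(0,0)$ to $(N,N)$, with a horizontal step for each element of $I$ and a vertical step for each element of $I'$. The edge probabilities of a random path form a nonnegative unit flow. Conversely, every nonnegative unit flow $\varphi$ is a mixture of paths. We turn it into an order by drawing a path and filling it with independent uniform permutations of $I$ and $I'$.

Let $\varphi_0$ be the flow of the truly random order. For large $N$, each outcome of its first $2s+1$ steps has probability within a factor 2 of that for fair coins. Stirling's formula then gives, for edges leaving $(a,b)\in[s/4,s]^2$,

$$\varphi_0\ge c\,s^{-1/2}e^{-C(a-b)^2/s}.\tag{1}$$

For an integer $w$ with $100\sqrt s\le w\le s/100$, let $\varphi_w$ be the flow of the path in Figure 1.

> **SORTWINDOW**
>
> **Input:** sample size $s$, width $w$
>
> 1. Draw a uniformly random order of $U$.
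> 2. Let $k$ be the number of elements of $I$ among the first $s-w$.
> 3. If $|k-(s-w)/2|\le w/8$, rearrange positions $s-w+1,\dots,s+w$ so that the elements of $I$ come first.
> 4. Return the path of the resulting order.

Figure 1: The basic perturbation.

Name each unit square by its lower left corner. For a function $\psi$ on squares, let $\partial\psi$ be the circulation that sends $\psi(a,b)$ counterclockwise around each square $(a,b)$. Then $\varphi_w=\varphi_0+\partial\Delta_w$, where $\Delta_w(a,b)\in[0,1]$ is the probability that the square lies between the old path and the new one. We need three properties.

**(P1)** Under $\varphi_w$, we have $\hat J_s\ge 1/2+w/(4s)$ with probability at least $0.99$. Indeed, by Chebyshev's inequality, with this probability the condition in line 3 holds and the window contains at least $7w/8$ elements of $I$.

**(P2)** Both $\Delta_w$ and $\partial\Delta_w$ vanish outside $|a-s/2|,|b-s/2|\le2w$. Only $2w$ steps change, so $\|\partial\Delta_w\|_1\le4w$. Also $\sum\Delta_w\ge cw^2$, because this sum is the expected number of pairs from $I\times I'$ that are swapped.

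**(P3)** On every edge, $|\partial\Delta_w|\le C/\sqrt s$. To see this, condition on the $2w$ original steps in the window. The sorted and unsorted positions at any rank in the window are then fixed translates of the position at rank $s-w$. The latter takes each value with probability $O(1/\sqrt s)$.

Now consider a test with $Z\neq\emptyset$. Let $Y,Z$ have $y_1,z_1$ elements in $I$ and $y_2,z_2$ elements in $I'$. Put $y=y_1+y_2$, $z=z_1+z_2$, and

$$u_i(a)=\frac{(a)_{y_i}(N-a)_{z_i}}{(N)_{y_i+z_i}}.$$

Define

$$f_1(a,b)=\binom{y+z}{y}\frac{z_1u_1(a)u_2(b)}{N-a},\qquad f_2(a,b)=\binom{y+z}{y}\frac{z_2u_1(a)u_2(b)}{N-b}.$$

Let $F$ equal $f_1(a,b)$ on the horizontal edge leaving $(a,b)$, and $f_2(a,b)$ on the vertical one. Summing over the step at which the first element of $Z$ appears gives

$$\binom{y+z}{y}\Pr[Y\prec Z]=\langle F,\varphi\rangle,\qquad \langle F,\varphi_0\rangle=1.\tag{2}$$

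We must therefore add to $\partial\Delta_w$ a circulation that makes it nearly orthogonal to every $F$, while keeping the flow nonnegative.

## 4 Analysis

The first three lemmas give the upper bounds. Let $n=|X|$, let $X_r$ be the first $r$ elements of $X$, and put $x_r=|I\cap X_r|-Jr$.

**Lemma 1** *Let the order be $(\alpha,d)$-min-wise independent. Then $E[T]=(1\pm\alpha)E_0[T]$ for each of the sums*

$$T=\sum_{0\le r<n}e^{\lambda x_r-tr}\quad(t\ge|\lambda|),\qquad T=\sum_{0\le r<n}(r+x_r)^kr^{d-k}e^{-tr}\quad(t>0,\ k\in\{0,\dots,d\}).$$

**Proof:** We write $T$ as a nonnegative combination of indicators of tests.

For the first sum, put $g(e)=\exp(\lambda(\mathbf 1_I(e)-J)-t)\le1$. Then $T=\sum_e\prod_{e'\prec e}g(e')$. The product equals $\Pr_Z[e\prec Z]$, where $Z$ contains each $e'\in X\setminus\{e\}$ independently with probability $1-g(e')$.

For the second sum, $r+x_r=\sum_{e\in X_r}(1+\mathbf 1_I(e)-J)$ has nonnegative terms. So $(r+x_r)^kr^{d-k}$ is a fixed nonnegative combination of the indicators $[Y\subseteq X_r]$ with $1\le|Y|\le d$. Let $Z$ contain each element of $X\setminus Y$ independently with probability $1-e^{-t}$. Then

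$$\Pr_Z[Z\ne\emptyset,\ Y\prec Z]=(1-e^{-t})e^{t|Y|}\sum_{r<n}[Y\subseteq X_r]e^{-tr}.\qquad\square$$

These sums average over many ranks. The next lemma concentrates the average near rank $s$. For $1\le y\le s$, define

$$\rho_y(r)=\exp\big(-y\min(u^2,|u|)/5\big),\qquad u=r/s-1.$$

Note that $\sum_{r\ge0}\rho_y(r)=O(s/\sqrt y)$.

**Lemma 2** *Let $\nu,\nu_0$ be nonnegative, finitely supported sequences. Suppose that $\nu_0\le M_1\rho_y$ and*

$$\Big|\sum_r(\nu(r)-\nu_0(r))e^{-tr}\Big|\le M_2\sum_r\rho_y(r)e^{-tr}\qquad\text{for all }t\ge0.$$

*Then, for $\Lambda\ge1$ and $H=s/\sqrt{\Lambda(y+\Lambda)}$,*

$$\sum_{s\le r\le s+H}\nu(r)\le C(1+H)(M_1+e^\Lambda M_2).$$

**Proof:** We prove the bound with an odd integer $K$ in place of $\Lambda$, and $C^K$ in place of $e^\Lambda$. The lemma follows by choosing $K\le\Lambda$ with $K=\Theta(\Lambda)$ and $C^K=O(e^\Lambda)$.

For a small constant $c_1$, set

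$$\eta=\frac{c_1}{s}\max(1,\sqrt{y/K}),\qquad v=e^{-\eta(r-s)},\qquad Q(v)=\frac{T_K(v-1)}{K(v-1)},$$

where $T_K$ is the Chebyshev polynomial. Since $K$ is odd, $Q$ is a polynomial and $|T_K(\sin t)|=|\sin Kt|$. Hence $|Q|\le\min(1,1/(K|v-1|))$ on $[0,2]$, and $|Q|\ge2/\pi$ when $|v-1|\le1/K$. The latter range includes $s\le r\le s+H$.

The polynomial $Q^2$ has degree less than $2K$, and its coefficients have absolute sum at most $C^K$. Applying the hypothesis to each power of $v$ gives

$$c\sum_{s\le r\le s+H}\nu(r)\le M_1\sum_r\rho_yQ^2+M_2C^K\sum_r\rho_y\max(1,v^{2K}).$$

We have $1/(K\eta)=O(H)$ and $s/\sqrt y=O(KH)$. If $K\ge y$, then $v<2$ for all $r$. If $K<y$ and $r<s$, then $v=e^{c_1z}$ and $\rho_y=e^{-Kz^2/5}$, where $z=\sqrt{y/K}\,|u|$. In both cases the last sum is at most $C^Ks/\sqrt y\le C^KH$.

We split $\sum\rho_yQ^2$ into three parts.

- Terms with $\eta|r-s|\le1$ and $v\le2$ contribute $O(1+1/(K\eta))$.
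- Terms with $\eta(r-s)>1$ contribute $O(K^{-2}s/\sqrt y)$.
- The other terms have $v>2$, so $z>(\ln2)/c_1$ and $Q^2\le v^{CK}$. For small $c_1$ they satisfy $\rho_yQ^2\le e^{-K-Kz^2/10}$, and they contribute $O(e^{-K}s/\sqrt y)$.

Each part is $O(1+H)$. $\square$

**Lemma 3** *Let the order be $(\alpha,d)$-min-wise independent. For an integer $j\ge1$, $1\le\Lambda\le L$ and $0<\varepsilon\le1$, put*

$$\Phi=\Big(\frac{Cj}{s\varepsilon^2}\Big)^j+\alpha e^\Lambda\Big(\frac{Cj}{\varepsilon(d+j)}\Big)^{2j}.$$

*For a suitable absolute constant $C$, the following hold.*

*(a) There is $H\in[0,s]$ with $\sum_{s\le r\le s+H}\Pr[|\hat J_r-J|>\varepsilon]\le(1+H)\Phi$.*

*(b) $\Pr[|\hat J_s-J|>\varepsilon]\le\Big(1+\dfrac1{\varepsilon\sqrt{\Lambda(d+\Lambda)}}\Big)\Phi$.*

**Proof:** It suffices to bound positive deviations, since $I$ can be replaced by $X\setminus I$. Hoeffding's inequality for sampling without replacement [8] gives $E_0e^{\lambda x_r}\le e^{\lambda^2r/8}$, and hence $E_0x_r^{2i}\le(Cir)^i$. Below, $\nu(r)=0$ for $r\ge n$, and $\nu_0$ is defined like $\nu$ with $E_0$ in place of $E$.

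*Case $d<8j$.* Let $\nu(r)=E[(e^{x_r/s}-1)^{2j}]e^{-4jr/s}$. Since $|e^{x_r/s}-1|\le(|x_r|/s)e^{r/s}$, we have $\nu_0(r)\le(Cj/s)^je^{-r/s}$. Expand the power and apply Lemma 1 to each term. The absolute values of the terms sum to at most $4^je^{-r/s}$.

Thus Lemma 2 applies with $y=1$, $M_1=(Cj/s)^j$ and $M_2=\alpha C^j$. For $s\le r\le2s$ we have $\nu(r)\ge(c\varepsilon)^{2j}\Pr[\hat J_r>J+\varepsilon]$. This gives (a).

*Case $d\ge8j$.* Put $m=\lfloor\min(d/(8j),\sqrt{s/j})\rfloor\ge1$ and $k=2jm$. Then $k\le d/4$ and $k^2/s\le4j$. Let $\nu(0)=0$, and for $1\le r<n$ let

$$\xi=x_r/r,\qquad \pi(r)=(r/s)^de^{-d(r/s-1)},\qquad \nu(r)=E\big[((1+\xi)^m-1)^{2j}\big]\pi(r).$$

We have $\pi\le\rho_d$ and $|(1+\xi)^m-1|\le m|\xi|e^{m|\xi|}$. We claim that

$$\nu_0(r)\le(Cjm^2/s)^j\rho_d(r),\qquad \pi(r)E_0e^{k|\xi|}\le C^j\rho_d(r).$$

For $r\ge s/4$, both follow from Hoeffding's bounds and the Cauchy–Schwarz inequality. For $r<s/4$, use $|\xi|\le1$ and

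$$(s/r)^je^{d/4}\pi(r)\le\big((r/s)^{7/8}e^{5/4-r/s}\big)^d\le e^{-d/5}\le\rho_d(r).$$

Expanding the power in $\nu$ and applying Lemma 1 shows that Lemma 2 applies with $y=d$, $M_1=(Cjm^2/s)^j$ and $M_2=\alpha C^j$. On its window $\pi\ge e^{-1/2}$, so $\nu(r)\ge c(m\varepsilon)^{2j}\Pr[\hat J_r>J+\varepsilon]$. Now (a) follows from $1/m\le C\max(j/d,\sqrt{j/s})$ and $\alpha e^\Lambda\le e$.

In both cases $H\le C^js/\sqrt{\Lambda(d+\Lambda)}$. For (b), note that $x_r$ changes by at most 1 per step and that $x_n=0$. If $|x_s|>\varepsilon s$, then $r<n$ and $|x_r|>\varepsilon r/3$ for all $s\le r\le s+\varepsilon s/2$. At least $\max(1,\min(H,\varepsilon s/2))$ of these ranks lie in the window. Apply (a) with $\varepsilon/3$. $\square$

We turn to the examples. From now on, $c_0$ is a sufficiently small constant and $s_0$ a sufficiently large one.

**Lemma 4** *Let $s\ge s_0$ and $d\le c_0s$, and let $N$ be sufficiently large. Every test satisfies one of the following.*

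*(i) $f_1,f_2\le e^{-cs}$ at all lattice points of $[s/4,s]^2$.*

*(ii) For all complex $a,b$ with real parts in $[s/4,s]$ and imaginary parts in $[-s,s]$, writing $x=|\operatorname{Re}(a-b)|$,*

$$|f_i(a,b)|\le\frac{C\sqrt d}{s}\exp\Big(\frac{Cx\min(x,d)}s+\frac{Cd\,((\operatorname{Im}a)^2+(\operatorname{Im}b)^2)}{s^2}\Big).$$

**Proof:** Suppose $z_1>N/2$; the case $z_2>N/2$ is symmetric. The value $u_1(a)$ is the probability that the first $a$ elements of $I$ contain $Y\cap I$ and avoid $Z$. Thus $u_1(a)\le(s/N)^{y_1}2^{d-s/4}$, and likewise $u_2(b)\le(s/N)^{y_2}$. Hence $f_i\le2^{1+d-s/4}(2s)^y/y!$, which gives (i).

Otherwise, put $q_i=1-z_i/N\ge1/2$ and $p=(y+z)/(2N)$. As $N\to\infty$, uniformly over tests and arguments,

$$u_i(a)=(1+o(1))N^{-y_i}(a)_{y_i}q_i^{a-y_i}.$$

With $a'=a-y_1$ and $b'=b-y_2$, we obtain

$$|f_i(a,b)|\le C\frac{(2p)^{y+1}}{y!}\big|(a)_{y_1}(b)_{y_2}q_1^{a'}q_2^{b'}\big|.\tag{3}$$

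Each linear factor satisfies $|a-k|\le(\operatorname{Re}a-k)\exp(C(\operatorname{Im}a)^2/s^2)$, and similarly for $b$. It therefore suffices to bound the right side of (3) for real $a,b$.

Put $r=a+b$ and $r'=r-y$. The weighted AM–GM inequality, Stirling's formula and $\ln t\le t-1$ give, respectively,

$$q_1^{a'}q_2^{b'}\le C\Big(\frac{2(1-p)}{r'}\Big)^{r'}a'^{a'}b'^{b'},\qquad (a)_{y_1}(b)_{y_2}\le\frac{Ca^ab^be^{-y}}{a'^{a'}b'^{b'}},\qquad a^ab^b\le(r/2)^re^{x^2/r}.$$

Also $p^{y+1}(1-p)^{r'}\le(y+1)^{y+1}r'^{r'}/(r+1)^{r+1}$. So (3) is at most $C(\sqrt y/s)e^{x^2/r}$, which settles the case $x\le d$.

For $x>d$, put $m=\min(a,b)-y\ge s/8$. Use

$$(a)_{y_1}(b)_{y_2}\le(m+x+y)^y,\qquad q_1^{a'}q_2^{b'}\le Ce^{-2pm},\qquad (2p)^{y+1}e^{-2pm}\le\Big(\frac{y+1}{em}\Big)^{y+1}.$$

These bound (3) by $C(\sqrt y/s)e^{y(x+y)/m}\le C(\sqrt d/s)e^{Cdx/s}$. $\square$

**Lemma 5** *Let $s\ge s_0$, $d\le c_0s$, $L\le\sqrt s$ and $100\sqrt s\le w\le s/100$. Let $\zeta$ be a circulation supported in $[s/4,s]^2$, with $\zeta\ge-\varphi_0/4$ on every edge. Suppose that*

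$$|\langle F,\partial\Delta_w+\zeta\rangle|\le\alpha$$

*for all tests of type (ii). Then some $(\alpha,d)$-min-wise independent order has $\hat J_s\ge J+w/(4s)$ with probability greater than $3/4$.*

**Proof:** The unit flow $\varphi=\varphi_0+0.8(\partial\Delta_w+\zeta)$ satisfies $\varphi\ge0.8\varphi_w\ge0$. The value of $\hat J_s$ is determined by the $s$-th edge, so (P1) gives the claimed probability. By (2), tests of type (ii) have relative error at most $0.8\alpha$. Since $|\varphi-\varphi_0|\le1$, tests of type (i) have relative error at most $2s^2e^{-cs}\le0.8\alpha$. $\square$

The slack allows us to make all probabilities rational. The order can therefore be realized by a uniform choice from a finite family of hash functions.

The last lemma is the dual form of a standard polynomial inequality.

**Lemma 6** *Let $K\ge1$ and $W\ge CK^2$ be integers. There are weights $\omega_k$, for integers $|k|\le W$, such that $|\omega_k|\le CK/W$ and $\sum_k\omega_kq(k)=q(0)$ for every polynomial $q$ of degree at most $K$.*

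**Proof:** Let $\|q\|=\int_{-W}^W|q|$. The trigonometric polynomial $q(W\cos t)\sin t$ has degree at most $K+1$. Bounding each Fourier coefficient by its $L_1$ norm and evaluating at $t=\pi/2$ gives $|q(0)|\le CK\|q\|/W$.

The $L_1$ Markov inequality [7] states that $\|q'\|\le CK^2\|q\|/W$. Hence $\sum_k|q(k)|\ge\|q\|-\|q'\|\ge\|q\|/2$. It follows that $|q(0)|\le(CK/W)\sum_k|q(k)|$, and the Hahn–Banach theorem supplies the weights. $\square$

We can now prove the main results, beginning with the value of $\alpha$ used in [10].

**Theorem 1** *For all $s\ge2$ and $1\le d\le s$,*

$$\operatorname{err}(1/9,d,s)=\Theta\left(\frac{\log(2d)}d+\sqrt{\frac{\log(2s/d)}s}\right).$$

**Proof:** Let $\varepsilon$ be a large constant $C_1$ times the displayed expression. We may assume $\varepsilon\le1$. Apply Lemma 3(b) with $\Lambda=1$ and $j=\lceil\ln(2+1/(\varepsilon\sqrt d))\rceil$. Since $1/(\varepsilon\sqrt d)\le\min(\sqrt d,\sqrt{s/d})$, the integer $j$ is both $O(\log(2d))$ and $O(\log(2s/d))$. The failure probability is at most $e^j(C/C_1)^j\le1/3$.

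For the first term of the lower bound, take $\varepsilon=c_1\ln(2d)/d$ with $c_1$ small. If $\varepsilon\le100/\sqrt s$, use the sampling bound. Otherwise the parameter conditions of Lemma 5 hold for $w=\lceil\varepsilon s\rceil$. Take $\zeta=0$. By (P2) and Lemma 4,

$$|\langle F,\partial\Delta_w\rangle|\le C\varepsilon\sqrt d\,e^{C\varepsilon d}\le Cc_1\ln(2d)\,(2d)^{Cc_1-1/2}\le1/9.$$

The second term is the case $\alpha=1/9$ of the next theorem, for which $D=\Theta(d)$. $\square$

**Theorem 2** *For all $0<\alpha<1$, $s\ge2$ and $1\le d\le s$,*

$$\operatorname{err}(\alpha,d,s)=\Omega\left(\sqrt{\frac{\log(2+s/D)}s}\right).$$

*This is tight up to a constant factor if $d\ge\sqrt{s\ln s}$, or if $L\ge C_0\ln^2s$ for a suitable absolute constant $C_0$. In particular, $\operatorname{err}(\alpha,d,s)=O(1/\sqrt s)$ if and only if $D=\Omega(s)$.*

**Proof:** For the lower bound, let $\ell=\ln(s/D)$. By the sampling bound, we may assume that $\ell$ exceeds any given constant. With small constants $c_1,c_2$, put

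$$w=\lceil c_1\sqrt{s\ell}\rceil,\qquad K=\lceil L\rceil,\qquad W=\Big\lfloor c_2s\sqrt{K/(d+K)}\Big\rfloor.$$

The parameter conditions of Lemma 5 hold. Moreover,

$$W\ge cK\sqrt s\,e^{\ell/2}\ge cK^2e^\ell,$$

so Lemma 6 applies. Let $B_k$ be $\partial\Delta_w$ translated by $(k,k)$, and set $\zeta=-\sum_{|k|\le W}\omega_kB_k$.

Each edge is touched by $O(w)$ translates. By (P3),

$$|\zeta|\le\frac{CKw}{W\sqrt s}\le C\sqrt\ell\,e^{-\ell/2}s^{-1/2}.$$

On the support of $\zeta$ we have $|a-b|\le4w$. For small $c_1$, (1) gives $\varphi_0\ge ce^{-\ell/4}s^{-1/2}$ there. Hence $|\zeta|\le\varphi_0/4$ once $\ell$ is large.

Fix a test of type (ii). The function $g(k)=\langle F,B_k\rangle$ extends analytically to complex $|k|\le10W\le s/8$. On this disc, (P2) and Lemma 4 give

$$|g(k)|\le\frac{Cw\sqrt d}{s}\exp\Big(\frac{Cw^2}s+\frac{CdW^2}{s^2}\Big)\le\delta e^K,\qquad\text{where }\delta=C\sqrt\ell\,e^{-\ell/4}.$$

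The Taylor polynomial of degree $K$ therefore approximates $g$ on $[-W,W]$ within $\delta(e/10)^K$. The weights reproduce this polynomial exactly, so

$$|\langle F,\partial\Delta_w+\zeta\rangle|=\Big|g(0)-\sum_k\omega_kg(k)\Big|\le CK\delta(e/10)^K\le e^{-K}\le\alpha.$$

Here we used that $e^2<10$ and that $\delta$ is small. Lemma 5 completes the lower bound.

For the upper bound, apply Lemma 3(b) with

$$j=\lceil\ln(2+s/D)\rceil,\qquad\varepsilon=C_1\sqrt{j/s},\qquad\Lambda=\max(1,L/2).$$

The factor in front of $\Phi$ is at most $e^j$, and the first term of $\Phi$ is at most $(C/C_1)^j$. The second term obeys the same bound in each of the two cases. If $d\ge\sqrt{s\ln s}$, this follows from $j=O(\log s)$ and $\alpha e^\Lambda\le e$. If $L\ge C_0\ln^2s$, it follows from $\alpha e^\Lambda\le e^2s^{-j}$. A large $C_1$ makes the failure probability at most $1/3$.

Finally, $D=\Omega(s)$ implies one of these two cases for all large $s$. $\square$

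**Theorem 3** *Fix $\beta\ge0$ and $0\le\gamma\le1$. For $\alpha=s^{-\beta}/9$ and $d=\lceil s^\gamma\rceil$, as $s\to\infty$,*

$$\operatorname{err}(\alpha,d,s)=s^{-\theta+o(1)},\qquad\theta=\sup_{j\in\{1,2,\dots\}}\frac{\gamma/2+\min(j,\beta+2j\gamma)}{2j+1}.$$

*Moreover, $\operatorname{err}(\alpha,1,s)=\Omega(\alpha^{1/3})$ for all $\alpha$ and $s$, and this is tight up to a constant factor for $s\ge1/\alpha$.*

For $d=1$, the exponent equals $\beta/3$ on $[0,1]$, $1/3$ on $[1,5/3]$, $\beta/5$ on $[5/3,2]$, $2/5$ on $[2,14/5]$, and so on. It never reaches $1/2$.

**Proof:** *Upper bounds.* Fix $j$ and put $\mu=\min(j,\beta+2j\gamma)$. With $\Lambda=1$, Lemma 3(b) bounds the failure probability by

$$O_j\big((1+\varepsilon^{-1}s^{-\gamma/2})\,\varepsilon^{-2j}s^{-\mu}\big).$$

Since $\mu\ge j\gamma$, this tends to zero for $\varepsilon=s^{-\theta'}$ whenever $0\le\theta'<(\gamma/2+\mu)/(2j+1)$. For $d=j=1$ and $s\ge1/\alpha$, the same lemma gives failure probability $O(\alpha/\varepsilon^3)$.

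*Expanding the tests.* Assume $d\le\sqrt s$, and use the coordinates $x=a-b$ and $v=a+b-s$. For any $\psi$ we have $\langle F,\partial\psi\rangle=\sum\kappa\psi$, where

$$\kappa(a,b)=f_1(a,b)-f_1(a,b+1)+f_2(a+1,b)-f_2(a,b).$$

Let $R_1=s/(20d)$ and $R_2=s/(20\sqrt d)$. For a test of type (ii), Lemma 4 gives $|f_i|\le C\sqrt d/s$ for complex $|x|\le3R_1$, $|v|\le3R_2$. Cauchy's estimates bound the derivatives of $f_i$, and then the Taylor coefficients of $\kappa$:

$$\kappa=\sum_{i,m\ge0}\kappa_{im}x^iv^m,\qquad|\kappa_{im}|\le MR_1^{-i}R_2^{-m},\qquad M=Cd^{3/2}/s^2.\tag{4}$$

*Cancelling one moment.* Fix $j\ge1$; constants may now depend on $j$. Let $w=\lceil\varepsilon s\rceil$, where $\varepsilon\ge100/\sqrt s$ and $\varepsilon d$ is sufficiently small.

By (P2) and $0\le\Delta_w\le1$, the sum $S(w)=\sum\Delta_wx^{2j-2}$ is $\Theta(w^{2j})$. Choose a constant integer $\Gamma$ so large that $p=S(w)/S(\Gamma w)\le1/8$. Put

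$$\Delta'(a,b)=-\Delta_{\Gamma w}(b,a),\qquad\Delta=\Delta_w+p\Delta'.$$

Then $\sum\Delta x^{2j-2}=0$, and $\Delta$ is bounded and supported in $|x|,|v|\le Cw$. The flow $\varphi_0+\partial\Delta'$ is the mirror image of $\varphi_{\Gamma w}$, so $p\,\partial\Delta'\ge-\varphi_0/8$.

For $j=1$, take $\zeta=p\,\partial\Delta'$. The constant term in (4) cancels, leaving

$$|\langle F,\partial\Delta_w+\zeta\rangle|\le CMw^2(w/R_1)\le C\varepsilon^3d^{5/2}.\tag{5}$$

For $d=1$, choose $\varepsilon=c\alpha^{1/3}$ with $c$ small. Either the sampling bound suffices, or $\varepsilon\ge100/\sqrt s$ and Lemma 5 applies. This proves the bound $\Omega(\alpha^{1/3})$.

*Choosing $j$.* If $\theta=1/2$, the sampling bound suffices. Otherwise, letting $j\to\infty$ in the definition of $\theta$ shows that $\gamma\le\theta<1/2$. Fix $\theta'\in(\theta,1/2)$ and put $\varepsilon=s^{-\theta'}$. Let $j\ge1$ be least with $(\gamma/2+j)/(2j+1)\ge\theta'$. Since $\theta<\theta'$, we must have $(\gamma/2+\beta+2j\gamma)/(2j+1)<\theta'$, and so

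$$\varepsilon^{2j+1}d^{2j+1/2}=o(\alpha).\tag{6}$$

If $j=1$, then (5) finishes the proof.

*Cancelling the lower moments.* Let $j\ge2$. Choose a small constant $\delta>0$, and put $W=s^{-\delta}R_2$ and $m_0=\lceil(\beta+2)/\delta\rceil$. Constants may now also depend on $\delta$ and $m_0$. For small $\delta$ we have $w\le W$. The minimality of $j$ also gives

$$\tau:=\frac{w^{2j-1}}{Ws^{j-1}}=O\big(\varepsilon^{2j-1}s^{j-1+\delta}\sqrt d\big)=o(1).$$

We seek a function

$$\psi=\Big(1-\frac{|x|}{\sqrt s}\Big)_+\Big(1-\frac{|v|}W\Big)_+\,q\Big(\frac x{\sqrt s},\frac vW\Big),$$

where $q$ has degree at most $2j-2$ in its first variable and at most $m_0$ in its second. For all $m\le m_0$ we require

$$\sum\psi x^iv^m=\sum\Delta x^iv^m\quad(0\le i\le2j-3),\qquad\sum\psi x^{2j-2}v^m=0.$$

Write these equations in the variables $x/\sqrt s$ and $v/W$, and divide by $W\sqrt s$. Their matrix consists of Riemann sums. It converges to one half of the Gram matrix of the monomials for the weight $(1-|t_1|)(1-|t_2|)$ on $[-1,1]^2$, which is positive definite. The right sides are

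$$O\big(w^2(w/\sqrt s)^{2j-3}/(W\sqrt s)\big)=O(\tau).$$

For large $s$ there is therefore a solution $q$ with coefficients $O(\tau)$. It follows that $|\partial\psi|=O(\tau/\sqrt s)$. Since $\psi$ is supported in $|x|\le\sqrt s$, (1) gives $|\partial\psi|\le\varphi_0/8$. Hence $\zeta=p\,\partial\Delta'-\partial\psi$ satisfies $\zeta\ge-\varphi_0/4$.

It remains to bound $\langle F,\partial\Delta_w+\zeta\rangle=\sum\kappa(\Delta-\psi)$ using (4).

- Terms with $i\le2j-3$ and $m\le m_0$ vanish.
- For $i=2j-2$ and $m\le m_0$, only $\Delta$ contributes, and only when $m\ge1$. As $R_2\ge R_1$, these terms total $O(Mw^2(w/R_1)^{2j-1})$.
- Terms with $i\ge2j-1$ also total $O(Mw^2(w/R_1)^{2j-1})$. This uses $\|\psi\|_1=O(\tau W\sqrt s)$ and $\tau Ws^j=w^{2j-1}s\le w^{2j+1}$.
- Terms with $m>m_0$ total $O(Ms^2s^{-\delta m_0})=o(\alpha)$.

The sum is $O(\varepsilon^{2j+1}d^{2j+1/2})+o(\alpha)$, which is $o(\alpha)$ by (6). Lemma 5 gives error $\Omega(s^{-\theta'})$, and $\theta'$ can be taken arbitrarily close to $\theta$. $\square$

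These examples exploit the fact that the sample ends at a known rank. The last theorem shows what remains when it does not.

**Theorem 4** *Let $R$ be uniform in $\{s,\dots,2s\}$ and independent of the order. For every $(\alpha,d)$-min-wise independent order, with probability at least $2/3$,*

$$|\hat J_R-J|=O\big(1/\sqrt s+\sqrt\alpha/d\big).$$

*No estimator that sees only which of the first $2s$ elements of $X$ lie in $I$ can improve this worst-case guarantee by more than a constant factor.*

**Proof:** Cover $\{s,\dots,2s\}$ by consecutive disjoint windows from Lemma 3(a), with $j=\Lambda=1$. They all lie in $[s,4s]$, and a window of length $H$ contains at least $(1+H)/2$ integers. Averaging gives

$$\Pr[|\hat J_R-J|>\varepsilon]\le\frac C{s\varepsilon^2}+\frac{C\alpha}{\varepsilon^2d^2},$$

which proves the upper bound.

A truly random order gives the lower bound $\Omega(1/\sqrt s)$, by comparing $J=1/2$ with $J=1/2+c/\sqrt s$. For the other term, put $\eta=c\sqrt\alpha/d$ and draw $\sigma$ uniformly from $[-\eta,\eta]$. Give the elements independent exponential hash values, with rate $e^\sigma$ in $I$ and rate 1 elsewhere.

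Given $\sigma$, the probability of $Y\prec Z$ is a sum over the orderings of $Y$. Each term is a product of $|Y|$ ratios of one rate to a sum of rates. For complex $|\sigma|\le1/(4d)$, every rate is within $1/(2d)$ of 1. Each product therefore has modulus at most 3 times its value at $\sigma=0$. Averaging over $\sigma$ cancels the linear Taylor term, and Cauchy's estimates bound the relative error by $O(\eta^2d^2)\le\alpha$. The order is thus $(\alpha,d)$-min-wise independent.

As $|X|\to\infty$, the $2s$ observed bits become, given $\sigma$, independent with log-odds $\sigma+\ln(J/(1-J))$. For $J=1/2$ and $J=1/2+\eta/100$, the two distributions of this parameter have total variation distance at most $1/40$. No estimator can be within $\eta/300$ of $J$ with probability $2/3$ on both instances. $\square$

**On the hash functions for skewed streams.** Take $\alpha=1/9$ and target error $\varepsilon$. With the estimator of [10] and $s=O(\varepsilon^{-2})$, Theorem 1 shows that order $\Omega(\varepsilon^{-2})$ is necessary. With $s=\Theta(\varepsilon^{-2}\log(1/\varepsilon))$, order $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ suffices, and no fixed sample size permits an asymptotically smaller order. With a random sample size, $s=\Theta(\varepsilon^{-2})$ and order $\Theta(1/\varepsilon)$ suffice. The examples from Lemma 5 overestimate with probability greater than $3/4$, so the median of independent repetitions used in [10] does not remove their error.

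Our bounds are additive. They correspond to the relative guarantee of [10] for a constant similarity threshold. We have not determined the dependence on a threshold that tends to zero.

**Comparison to bounded independence.** Pairwise independent hash values give the rate $1/\sqrt s$ [11], although they need not be approximately min-wise independent [2]. Thorup's proof compares the sample with the elements below a fixed hash threshold, and min-wise independence supplies no such threshold. Theorem 2 quantifies the cost. For $d=1$, min-wise independence guarantees the same rate only when $\alpha=e^{-\Omega(\sqrt s)}$.
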